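\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\cC{{\cal C}}
\def\cD{{\cal D}}
\def\cF{{\cal F}}
\def\cN{{\cal N}}
\def\Opt{{\rm Opt}}
\def\Compl{{\rm Compl}}
\def\Tr{{\rm Tr}}
\def\Argmin{\mathop{\rm Argmin}}
\def\e{{\rm e}}
\def\qed{\hfill$\square$\par\medskip}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Nearly tight oracle complexity of multi-class classification under the $\infty|2$ norm constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cox, Juditsky and Nemirovski showed that dual subgradient algorithms minimize the empirical $M$-class hinge loss within accuracy $\epsilon$ in $O(R^2\ln(M)/\epsilon^2)$ steps, when the feature vectors lie in the unit Euclidean ball and the weight vector of every class has Euclidean norm at most $R$. A step applies the data operator and its adjoint once each. We determine, up to a factor polylogarithmic in $MR/\epsilon$, how many such steps a randomized method needs when all other computations are free. For $M\geq3$, $R\geq1$, $\epsilon\leq1/7$ and $q$ features, the worst-case answer is
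$$
1+\min\left\{q/M,\ \left(R^2/(M\epsilon^2)\right)^{1/3}\right\}.
$$
Thus the number of steps \emph{decreases} as classes are added, although the geometry of the feasible set gets worse. A single step suffices once $M/\ln M$ exceeds a constant multiple of $(R/\epsilon)^4$.
\par
The upper bound comes from a proximal method which is preconditioned by one random sketch of the data and adapts a separate stepsize to every class. The lower bound holds for all randomized methods. It rests on a volume identity which limits how much of the kernel of a Gaussian matrix can be found by adaptive matrix-vector products.
\end{abstract}

\section{Introduction}
\paragraph{Motivation and background.} We are given feature vectors $z_1,\dots,z_N\in\bR^q$ with $\|z_j\|_2\leq1$, and labels $i(j)\in\{1,\dots,M\}$. A linear classifier is a collection $x=[x^1;\dots;x^M]$ of weight vectors from $\bR^q$. We study the minimization of its empirical hinge loss \cite{CS},
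\begin{equation}\label{loss}
H(x)=\frac1N\sum_{j=1}^N\max_{1\leq i\leq M}\left\{[i\neq i(j)]+z_j^T(x^i-x^{i(j)})\right\},
\end{equation}
over $X=\{x:\max_i\|x^i\|_2\leq R\}$; here $[\cdot]$ is the indicator of a condition. This is the last application in the paper of Cox, Juditsky and Nemirovski \cite[Section 5.3]{CJN}. It serves there as the example of a domain with unfavorable geometry: as $M$ grows, the product of $M$ balls behaves like a high-dimensional box.

First Order methods learn about the data by applying a linear operator $B$ and its adjoint (see Section \ref{sect:situation}). We call one application of each a \emph{step}. The following is known about the number of steps needed to reach accuracy $\epsilon$.
\begin{itemize}
\item Smoothing \cite{Nes} and Mirror Prox \cite{Nem}, with the Euclidean setup on $X$, need $O(1)R\sqrt{M\ln M}/\epsilon$ steps. Throughout, $O(1)$ denotes a positive absolute constant.
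\item The dual methods of \cite{CJN} need $O(1)R^2\ln(M)/\epsilon^2$ steps. They remove the power of $M$ and pay with a worse dependence on $\epsilon$. For games between a box and a simplex, Sherman's area convexity \cite{She} achieves the rate $1/\epsilon$ with only logarithmic dependence on the dimension.
\item For games between \emph{one} Euclidean ball and a simplex, which include hard-margin binary classification, Karmarkar, O'Carroll and Sidford \cite{KOS} reach the rate $\epsilon^{-2/3}$ up to logarithmic factors; see also \cite{KOS2}. Lower bounds with this exponent are due to Kornowski and Shamir \cite{KS} for deterministic methods, and to Wu and Fang \cite{WF} for randomized ones. Enclosing our $X$ in one ball replaces $R$ with $R\sqrt M$.
\end{itemize}
In all these upper bounds, a large number of classes is at best harmless.

\paragraph{Contents of this paper.} We show that a large number of classes helps, and we find by how much. Let
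\begin{equation}\label{Lambda}
\Lambda=\left(\frac{R^2}{M\epsilon^2}\right)^{1/3}.
\end{equation}
For $M\geq3$, $R\geq1$, $\epsilon\leq1/7$ and $q\geq M\Lambda$, the optimal number of steps of a randomized method is $1+\Lambda$, up to a factor polylogarithmic in $MR/\epsilon$. For comparison, the bound of \cite{CJN} is of order $\Lambda^3M\ln M$. As in \cite{KOS,KS,WF}, only oracle calls are counted.

The expression (\ref{Lambda}) comes from a simple balance. One step can multiply the data matrix by $M-1$ vectors, so a Gaussian sketch with $k$ columns costs about $k/M$ steps. We show that, given the sketch, the problem can be solved in about $R/(\epsilon\sqrt k)$ further steps, whatever $M$ is. The two counts agree when $k=M\Lambda$.

Preconditioning by a sketch is a known idea; the closest versions are dual random projection \cite{Zhang} and the iterative Hessian sketch \cite{PW}. The difficulty here is that there are $M$ norm constraints, whose multipliers and dual weights have unknown and widely different scales. We write the proximal subproblems in terms of perspective functions, which the sketch approximates within an absolute factor in the sense of relative smoothness \cite{BBT,LFN}. The multipliers are updated as in Bregman methods of multipliers \cite{Eck}. Every class has its own monotone stepsize, as in \cite{DHS}, and the dual variable pays a logarithmic price for changing it, as in online covering \cite{BN}. This price plays the role which area convexity plays in \cite{She}.

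The lower bound uses the conditioning of Gaussian matrices on adaptive queries, in the manner of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}. To obtain the right dependence on $M$ we must hide a kernel whose dimension is of order $M$. The tool for this is the volume identity behind Lemma \ref{lem:kernel}.

Section \ref{sect:main} describes the model and states the main result. Sections \ref{sect:upper} and \ref{sect:lower} contain the upper and the lower bounds. The longer proofs are in the appendix.

\section{The problem and its complexity}\label{sect:main}
\subsection{Situation}\label{sect:situation}
Let $Z$ be the $N\times q$ matrix with rows $z_j^T$, and set
$$
Y=\Big\{y\in\bR^{N\times M}_+:\sum_iy_{ji}=\frac1N\ \ \forall j\Big\},\qquad
\psi(y)=-\sum_j\sum_{i\neq i(j)}y_{ji},
$$
$$
[Bx]_{ji}=z_j^T(x^{i(j)}-x^i).
$$
As in \cite{CJN}, the problem of interest and its dual are
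$$
\begin{array}{lr}
\Opt=\max\limits_{x\in X}\Big[f_*(x):=\min\limits_{y\in Y}[\langle y,Bx\rangle+\psi(y)]=-H(x)\Big],&\qquad(P)\\
\Opt=\min\limits_{y\in Y}\Big[f(y):=\max\limits_{x\in X}[\langle y,Bx\rangle+\psi(y)]\Big].&(D)
\end{array}
$$
An $\epsilon$-solution to $(P)$ is a point $x\in X$ with $f_*(x)\geq\Opt-\epsilon$.

A method knows $N,M,q,R,\epsilon$ and the labels, but not $Z$. At a step it computes one product $Bx$ and one product $B^*y$, in either order. The arguments are arbitrary and may depend on all earlier answers and on a random seed. All other computations are exact and free. An iteration of any of the four algorithms of \cite{CJN} is a step in this sense, since linear optimization over $X$ is explicit.

Let $\Compl=\Compl(M,q,R,\epsilon)$ be the least $t$ such that, for every $N$ and all labels, some $t$-step method returns an $\epsilon$-solution to $(P)$ with probability at least $0.9$ for every $Z$ with $\|z_j\|_2\leq1$.

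By a \emph{single product} we mean the computation of one vector $Zv$ or $Z^Tc$. A step can be simulated by $2M$ single products. Conversely,
\begin{equation}\label{block}
\hbox{one product $Bx$ yields $Zv_1,\dots,Zv_{M-1}$ for any given $v_1,\dots,v_{M-1}$.}
\end{equation}
Indeed, for $x=[v_1;\dots;v_{M-1};0]$ we have $z_j^Tv_i=[Bx]_{jM}-[Bx]_{ji}$.

\subsection{Main result}
\begin{proposition}\label{prop:main}
There are absolute constants $c_0,C_0>0$ with the following property. Let $M\geq3$, $R\geq1$, $0<\epsilon\leq1/7$, and $\Lambda_q=\min\{\Lambda,q/M\}$. Then
\begin{equation}\label{main}
c_0\Lambda_q-1\ \leq\ \Compl\ \leq\ C_0(1+\Lambda_q)\ln^2(M)\ln(MR/\epsilon).
\end{equation}
If $M\geq C_0(R/\epsilon)^4\ln M$, then $\Compl\leq1$.
\end{proposition}
{\bf Proof.} By (\ref{block}), $\lceil q/(M-1)\rceil$ steps recover $Z$. Together with Proposition \ref{prop:upper}, this gives the upper bound. The last claim is Proposition \ref{prop:one}.

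For the lower bound, let $n$ be the integer part of $\min\{q,(MR/(30\epsilon))^{2/3}\}$, so that $n\geq M\Lambda_q/10-1$. If $n\geq2\cdot10^6M$, Proposition \ref{prop:lower} gives $2M\cdot\Compl>n/(2\cdot10^6)$. Otherwise $\Lambda_q\leq O(1)$, and the bound is trivial for small $c_0$. \qed

\paragraph{Discussion.} Both bounds can be read in terms of single products. When $\Lambda$ exceeds an absolute constant and $q\geq M\Lambda$, the optimal number of single products is $M\Lambda=(MR/\epsilon)^{2/3}$, up to the logarithmic factors in (\ref{main}). This is sublinear in $M$, so in the worst case the $M$ weight vectors are cheaper to find together than $M$ separate runs of a binary $\epsilon^{-2/3}$ method would suggest.

The result concerns access to the data, and we claim no gain in running time. Between the steps, our method solves explicit convex programs with $O(MN)$ variables. We have not removed the logarithmic gap in (\ref{main}), and we do not know whether deterministic methods can attain the same dependence on $M$.

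\section{Upper bounds via a sketch of the data}\label{sect:upper}
In this section $M\geq2$, $0<\epsilon\leq R$, and $\psi$ may be any known continuous convex function on $Y$. For example, $\psi(y)=\sum_{j,i}y_{ji}\ln(Ny_{ji})$ gives the multinomial logistic loss. Dividing $x$ and $\psi$ by $R$, we assume that $R=1$ and that the target accuracy is $\varepsilon=\epsilon/R\leq1$.

\subsection{Preliminaries}
We replace $y\in Y$ with the vectors $c^1,\dots,c^M\in\bR^N$ given by
$$
c^i_j=N^{-1}[i=i(j)]-y_{ji}.
$$
This change of variables is affine and one-to-one, and $[B^*y]^i=Z^Tc^i$. Let $\cC$ be the image of $Y$. Regarding $\psi$ and $f$ as functions on $\cC$, we can write the saddle function of $(P)$, $(D)$ as
$$
F(x,c)=\sum_i\langle x^i,Z^Tc^i\rangle+\psi(c).
$$
On $\cC$, every entry $c^i_j$ has a fixed sign and magnitude at most $1/N$. Hence the \emph{weight} $w^i(c)=\|c^i\|_1$ of class $i$ is linear on $\cC$, and
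$$
0\leq w^i(c)\leq1,\qquad\sum_iw^i(c)\leq2,\qquad\|c^i-\bar c^i\|_1\leq1\qquad(c,\bar c\in\cC).
$$
We equip $\bR^N$ with the proximal setup
$$
r=\max\{2,\ln M\},\quad p=\frac r{r-1},\quad\|d\|=\e^{-1}N^{1/r}\|d\|_p,\quad\omega(d)=\frac12\|d\|^2,
$$and denote by $V_d(d')=\omega(d')-\omega(d)-\langle\omega'(d),d'-d\rangle$ the Bregman distance.
\begin{lemma}\label{lem:setup}
{\rm(i)} $\|d\|_1\leq\e\|d\|$ for all $d$. For $c,\bar c\in\cC$ one has $\|c^i\|\leq\max\{w^i(c),1/M\}$ and $\|c^i-\bar c^i\|\leq1$.\\
{\rm(ii)} $V_d(d+b)\geq\|b\|^2/(2r)$ for all $d,b$, and $V_d(d+b)\leq5\|b\|^p$ when $\|d\|,\|b\|\leq1$.\\
{\rm(iii)} Let $\widehat Z=Z\Gamma$, where $\Gamma$ is a $q\times k$ matrix with independent $N(0,1/k)$ entries. There is an absolute constant $C_1$ such that, for any given $\eta\geq C_1\sqrt{r/k}$, with probability at least $0.9$
\begin{equation}\label{sketch}
\Big|\,\|\widehat Z^Td\|_2-\|Z^Td\|_2\Big|\leq\eta\|d\|\qquad\forall d\in\bR^N.
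\end{equation}
\end{lemma}
The proof is in Section \ref{app:setup}. By (\ref{block}), the \emph{sketch} $\widehat Z$ costs $\lceil k/(M-1)\rceil$ steps.

\subsection{Sketched proximal algorithm}
\subsubsection{Construction}
The parameters of the algorithm are
$$
\beta=(\varepsilon/M)^{1/3},\qquad k=\lceil C_1^2r^2/\beta^2\rceil,\qquad T=\lceil42\beta\ln(M)/\varepsilon\rceil,\qquad J=\lceil C_2r\ln(M/\varepsilon)\rceil,
$$
where $C_2$ is a sufficiently large absolute constant.

\medskip\noindent{\bf A. Initialization.} We compute $\widehat Z$. For every class $i$ we maintain vectors $\xi^i_t\in\bR^q$ and $a^i_t\in\bR^N$, a real $\kappa^i_t$, and a \emph{capacity} $m^i_t$. The first three specify the proximal center, and the capacity determines the stepsize. Initially
$$
\xi^i_0=0,\qquad a^i_0=0,\qquad\kappa^i_0=0,\qquad m^i_0=1/M.
$$
{\bf B. Phase $t=1,\dots,T$.} For $c\in\cC$ and a positive vector $\sigma\in\bR^M$, set
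\begin{align*}
Q^i_t(c)&=\|Z^Tc^i+\xi^i_{t-1}\|_2^2+\beta^2\|c^i\|^2+\beta^2(m^i_{t-1})^2,\qquad\quad
\phi_t(c,\sigma)=\sum_i\frac{Q^i_t(c)}{2\sigma^i},\\
h_t(c,\sigma)&=\psi(c)+\sum_i\Big[\frac{1+\kappa^i_{t-1}}2\,\sigma^i-\langle a^i_{t-1},c^i\rangle+3\beta\int_0^{w^i(c)}\ln_+\frac v{m^i_{t-1}}\,dv\Big],
\end{align*}
where $\ln_+=\max\{\ln,0\}$. The integral is the price for exceeding the capacity. The auxiliary problem of the phase is the convex program
\begin{equation}\label{aux}
\min_{\cD_t}\,[\Phi_t:=\phi_t+h_t],\quad
\cD_t=\left\{(c,\sigma):c\in\cC,\ \beta\max\{2m^i_{t-1},w^i(c)\}\leq\sigma^i\leq5\ \ \forall i\right\}.
\end{equation}
{\bf B.1.} Let $\widehat\phi_t$ be obtained from $\phi_t$ by replacing $\|Z^Tc^i+\xi^i_{t-1}\|_2$ with $\|\widehat Z^Tc^i\|_2$, and let
$$
\widehat D(\zeta,\zeta')=\widehat\phi_t(\zeta)-\widehat\phi_t(\zeta')-\langle\nabla\widehat\phi_t(\zeta'),\zeta-\zeta'\rangle.
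$$
Starting from any $\zeta^0\in\cD_t$, we run the recurrence
\begin{equation}\label{inner}
\zeta^{l+1}\in\Argmin_{\zeta\in\cD_t}\left[\langle\nabla\phi_t(\zeta^l),\zeta\rangle+12\widehat D(\zeta,\zeta^l)+h_t(\zeta)\right],\qquad0\leq l<J,
\end{equation}
and denote by $c_t$ the $c$-component of $\zeta^J$. Here the oracle is needed only for $\nabla\phi_t(\zeta^l)$.

\medskip\noindent{\bf B.2.} We compute the vectors $Z^Tc^i_t$ and make the following updates for every class (the superscript $i$ is omitted):
\begin{equation}\label{update}
\begin{array}{lll}
w_t=w(c_t),&\pi_t=\max\{2m_{t-1},w_t\},&m_t=\max\{m_{t-1},w_t\},\\[4pt]
\multicolumn{3}{l}{\sigma_t=\max\left\{\beta\pi_t,\ \sqrt{Q_t(c_t)/(1+\kappa_{t-1})}\right\},}\\[6pt]
x_t=(Z^Tc_t+\xi_{t-1})/\sigma_t,\quad&\xi_t=\beta\pi_tx_t,&a_t=\beta^2\omega'(c_t)/\sigma_t,\\[4pt]
\rho_t=\beta\|c_t\|/\sigma_t,&\tau_t=\beta m_{t-1}/\sigma_t,&\kappa_t=\rho_t^2+\tau_t^2.
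\end{array}
\end{equation}
{\bf C. Output.} We return $\widehat x=T^{-1}\sum_tx_t$ and $\widehat c=T^{-1}\sum_tc_t$.

\subsubsection{Efficiency estimate}
\begin{proposition}\label{prop:upper}
The algorithm performs at most
$$
O(1)(1+\Lambda\ln M)\ln(M)\ln(M/\varepsilon)
$$
steps. It returns $\widehat x\in X$ and $\widehat c\in\cC$ such that $f(\widehat c)-f_*(\widehat x)\leq\varepsilon$ with probability at least $0.9$.
\end{proposition}
The proof is in Section \ref{app:upper}. Like the bound of \cite{CJN}, this one does not depend on $N$ or $q$, and it applies to $(P)$ and $(D)$ simultaneously.

\subsection{Many classes: one step}
When $M$ is large, one product with $B$ gives a sketch so accurate that no iterations are needed.
\begin{proposition}\label{prop:one}
Let $M-1\geq(600C_1)^2r/\varepsilon^4$. Then one product with $B$, followed by one product with $B^*$, yields $\widehat x\in X$ and $\widehat c\in\cC$ such that $f(\widehat c)-f_*(\widehat x)\leq\varepsilon$ with probability at least $0.9$.
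\end{proposition}
{\bf Proof.} Compute the sketch with $k=M-1$, and assume that (\ref{sketch}) holds with $\eta=\varepsilon^2/600$. Since $\|Z^Td\|_2\leq\e\|d\|$, the squares of the two norms in (\ref{sketch}) differ by at most $7\eta\|d\|^2$. By polarization,
\begin{equation}\label{polar}
|\langle\widehat Z^Td,\widehat Z^Td'\rangle-\langle Z^Td,Z^Td'\rangle|\leq14\eta\|d\|\|d'\|.
\end{equation}
Let $\bar w^i=w^i+1/M$, so that $\|c^i\|\leq\bar w^i(c)$ and $\sum_i\bar w^i(c)\leq3$ on $\cC$. Let
$$
\mu=\varepsilon/6,\qquad s^i(c)=\Big(\|\widehat Z^Tc^i\|_2^2+\mu^2\bar w^i(c)^2\Big)^{1/2},
$$
and let $\widehat c$ minimize $\sum_is^i+\psi$ on $\cC$. One product with $B^*$ gives the vectors $x^i=Z^T\widehat c^{\,i}/s^i(\widehat c)$. By the optimality condition for $\widehat c$ and by (\ref{sketch}), for all $c\in\cC$
$$
\sum_i\frac{\langle\widehat Z^T\widehat c^{\,i},\widehat Z^Tc^i\rangle}{s^i(\widehat c)}+3\mu+\psi(c)\ \geq\ \sum_is^i(\widehat c)+\psi(\widehat c)\ \geq\ f(\widehat c)-3\eta.
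$$
Since $\|\widehat c^{\,i}\|/s^i(\widehat c)\leq1/\mu$, (\ref{polar}) now gives $F(x,c)\geq f(\widehat c)-3\eta-3\mu-42\eta/\mu$, and (\ref{sketch}) gives $\|x^i\|_2\leq1+\eta/\mu$. Replacing $x$ with its projection $\widehat x$ onto $X$ changes $F(\cdot,c)$ by at most $2\eta/\mu$. Finally, $3\eta+3\mu+44\eta/\mu\leq\varepsilon$. \qed

\section{Lower complexity bound}\label{sect:lower}
We return to the hinge loss (\ref{loss}) and to a general radius $R$.
\subsection{Main observation}
Let $P_L$ denote the orthogonal projector onto a subspace $L$. If $\cN$ is a uniformly random $K$-dimensional subspace of $\bR^n$ and $L$ is a fixed $t$-dimensional one, then $\bE\,\Tr(P_LP_\cN)=Kt/n$. The next lemma says that products with a Gaussian matrix whose kernel is $\cN$ improve on this by at most a factor of 2.
\begin{lemma}\label{lem:kernel}
Let $K+2\leq n/4$ and $t\leq n/4$. Let $W$ be an $(n-K)\times n$ matrix with independent $N(0,1)$ entries, and let $\cN=\ker W$. Suppose that a randomized adaptive procedure computes $t$ products, each of the form $Wv$ or $W^Tu$. Then all the queried vectors $v$ lie in a random subspace $L\subset\bR^n$ such that
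$$
\bE\,\Tr(P_LP_\cN)\leq2Kt/n.
$$
\end{lemma}
{\bf Proof.} Fix the random seed. We build increasing subspaces $L_s\subset\bR^n$ and $U_s\subset\bR^{n-K}$ of dimension $s=0,\dots,t$, containing the vectors $v$ and $u$ of the first $s$ queries. Let $\cF_s$ be the $\sigma$-field generated by the subspaces built so far and by the matrices $WP_{L_s}$ and $P_{U_s}W$. It determines the first $s$ answers, and hence the next query. Let $W_s:L_s^\perp\to U_s^\perp$ be the compression of $W$. We maintain two properties:
\begin{itemize}
\item[(a)] given $\cF_s$, the map $W_s$ is a standard Gaussian matrix;
\item[(b)] $P_{L_s^\perp}$ maps $\cN$ bijectively onto $\cN_s:=\ker W_s$.
\end{itemize}
The answer is already known on the component of the next query which lies in $L_s$ (or in $U_s$). So we may assume that the query is a unit vector $v\in L_s^\perp$ or $u\in U_s^\perp$. In the first case set $u=W_sv/\|W_sv\|_2$, and in the second set $v=W_s^Tu/\|W_s^Tu\|_2$. Add $v$ to $L_s$ and $u$ to $U_s$.

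This amounts to two successive queries to $W_s$. The action of a standard Gaussian matrix on a given vector is independent of its restriction to the orthogonal complement of that vector. Applying this fact twice, we see that (a) is preserved. In bases starting with $u$ and $v$, in the two cases respectively,
$$
W_s=\begin{pmatrix}\alpha&*\\0&W_{s+1}\end{pmatrix}\qquad\hbox{and}\qquad W_s=\begin{pmatrix}\alpha&0\\ {*}&W_{s+1}\end{pmatrix},
$$
with $\alpha>0$ almost surely. Hence the projection along $v$ maps $\cN_s$ bijectively onto $\cN_{s+1}$, and (b) is preserved.

This projection multiplies $K$-dimensional volume by $\sqrt{1-b_s}$, where $b_s=\|P_{\cN_s}v\|_2^2$. In the second case $b_s=0$. In the first case $v$ is $\cF_s$-measurable, while $\cN_s$ is conditionally uniform in $L_s^\perp$ by (a). Then $b_s/(1-b_s)$ is distributed as the ratio of independent $\chi^2$ variables with $K$ and $n-s-K$ degrees of freedom. Its mean is $K/(n-s-K-2)\leq2K/n$.

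Let $L=L_t$, and let $\mu_1,\dots,\mu_K$ be the eigenvalues of the compression of $P_L$ to $\cN$. Computing in two ways the change of volume under $P_{L^\perp}:\cN\to\cN_t$, we get
$$
\prod_{j=1}^K(1-\mu_j)=\prod_{s<t}(1-b_s).
$$
Therefore $\Tr(P_LP_\cN)=\sum_j\mu_j\leq-\sum_s\ln(1-b_s)\leq\sum_sb_s/(1-b_s)$, and it remains to take expectations. \qed

\subsection{Construction}
Let $M\geq3$ and $0<\epsilon\leq1/7$, and let $n$ be an integer such that
\begin{equation}\label{range}
2\cdot10^6M\leq n\leq\min\left\{q,\ (MR/(30\epsilon))^{2/3}\right\}.
\end{equation}
Features can be padded with zeros. Also, an instance with radius $R'\leq R$ is equivalent to the instance with radius $R$ and features multiplied by $R'/R$. We may therefore assume that
\begin{equation}\label{scale}
q=n,\qquad R=30\epsilon n^{3/2}/M.
\end{equation}
Let $W$ be as in Lemma \ref{lem:kernel}, with $K=100M$. Let $S$ be a list of at most $32n^4$ vectors from $\{\pm1\}^{n-K}$ which is closed under negation and whose uniformly random element has 4-wise independent unbiased coordinates. (Take one bit of the values of all polynomials of degree at most 3 over a field with $2^d\in[n,2n]$ elements, and append the negated vectors.) The sample consists of two halves of equal size:
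\begin{itemize}
\item[I.] the vectors $W^Ts/(3n)$, $s\in S$, each taken with every one of the $M$ labels;
\item[II.] the vectors $\gamma e_l$ with label $l$, $1\leq l\leq M$, each taken $|S|$ times. Here $e_l$ are the standard basis vectors, and $\gamma=(M-1)/(21n\sqrt M)$.
\end{itemize}
All features have norm at most 1 when the spectral norm of $W$ is at most $3\sqrt n$. Half II rewards class $l$ for correlating with $e_l$. Half I acts as an exact penalty which keeps the differences of the weight vectors in $\cN$. A good classifier must therefore reveal a constant fraction of $\cN$.

\subsection{Complexity estimate}
\begin{proposition}\label{prop:lower}
Let $M\geq3$, $0<\epsilon\leq1/7$, and let $n$ satisfy {\rm(\ref{range})}. For every randomized method which computes at most $n/(2\cdot10^6)$ single products, there is an instance of the above form, with $\|z_j\|_2\leq1$ and $N\leq64Mn^4$, on which the method returns an $\epsilon$-solution to $(P)$ with probability less than $0.1$.
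\end{proposition}
The proof is in Section \ref{app:lower}. Note that $n$ single products recover such an instance completely. On this family, no method saves more than a constant factor over reading all the data.

\appendix
\section{Appendix: Proofs}
\subsection{Proof of Lemma \ref{lem:setup}}\label{app:setup}
(i) The first claim is H\"older's inequality. If $\|d\|_\infty\leq1/N$, then $\|d\|_p^p\leq N^{1-p}\|d\|_1$, that is, $\|d\|\leq\e^{-1}\|d\|_1^{1-1/r}$. The other two claims follow, because $M^{1/r}\leq\e$.

\medskip\noindent
(ii) For $1<p\leq2$, the function $\frac12\|\cdot\|_p^2$ is strongly convex with modulus $p-1$ w.r.t.\ $\|\cdot\|_p$ \cite{BCL}. Since $p-1\geq1/r$, the lower bound follows.

Next let $A_\pm=\|d\pm b\|$. For reals $u,v$ we have $|u+v|^p+|u-v|^p\leq2(|u|^p+|v|^p)$, whence $\frac12(A_++A_-)\leq(\|d\|^p+\|b\|^p)^{1/p}$. Also $\frac12|A_+-A_-|\leq\|b\|$. For $\|d\|,\|b\|\leq1$ we obtain
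$$
V_d(d+b)+V_d(d-b)=\frac{A_+^2+A_-^2}2-\|d\|^2\leq(\|d\|^p+\|b\|^p)^{2/p}-\|d\|^2+\|b\|^2\leq5\|b\|^p,
$$
since the derivative of $s^{2/p}$ on $[0,2]$ is at most 4.

\medskip\noindent
(iii) We use the matrix deviation inequality \cite{LMPV}: for a bounded set ${\cal T}\subset\bR^q$ and $g\sim N(0,I_q)$,
$$
\bE\sup_{v\in{\cal T}}\Big|\,\|\Gamma^Tv\|_2-\|v\|_2\Big|\leq O(1)k^{-1/2}\,\bE\sup_{v\in{\cal T}}|\langle g,v\rangle|.
$$
For ${\cal T}=\{Z^Td:\|d\|\leq1\}$, the last expectation is
$$
\e\,\bE\Big(N^{-1}\sum_j|z_j^Tg|^r\Big)^{1/r}\leq\e\,(\bE|g_1|^r)^{1/r}\leq\e\sqrt r.
$$
Markov's inequality completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}
In formulas which concern one class, we omit the superscript $i$.

\paragraph{1$^0$. Invariants.} We have $\beta\leq1$ and $1/M\leq m_{t-1}\leq m_t\leq1$. Moreover $2m_{t-1}\leq\pi_t\leq2m_t$, so $\pi_t$ is nondecreasing. Lemma \ref{lem:setup}(i) gives $\|c_t\|\leq\pi_t$, whence
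$$
\rho_t\leq1,\qquad\tau_t\leq1/2,\qquad\kappa_t\leq5/4.
$$
Since $Q_t(c_t)/\sigma_t^2=\|x_t\|_2^2+\kappa_t$, the definition of $\sigma_t$ implies that
\begin{equation}\label{queue}
\|x_t\|_2^2\leq1+\kappa_{t-1}-\kappa_t,\qquad\hbox{with equality if }\sigma_t>\beta\pi_t.
\end{equation}
Summing over $t$, we get $\sum_t\|x_t\|_2^2\leq T$, so that $\widehat x\in X$. We also get $\|x_t\|_2\leq3/2$ and
\begin{equation}\label{xi}
\|\xi_t\|_2\leq3\beta m_t.
\end{equation}
Consequently $Q_t\leq18$ on $\cC$, and $2\beta/M\leq\sigma_t\leq\sqrt{18}$. In particular, $\sigma_t$ minimizes $\Phi_t(c_t,\sigma)$ subject to $(c_t,\sigma)\in\cD_t$.

In 2$^0$--5$^0$ we assume that (\ref{sketch}) holds with $\eta=\beta/\sqrt r$. By the choice of $k$, this happens with probability at least $0.9$. Set
$$
\theta=\left(\frac{\beta\varepsilon}{20M^2}\right)^r\leq\frac1{2M},\qquad\delta=\frac{\theta\varepsilon}4.
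$$

\paragraph{2$^0$. The auxiliary problem is solved within accuracy $\delta$.} Let $D$ be the Bregman distance of $\phi_t$, defined in the same way as $\widehat D$. For a differentiable convex function $g$, the Bregman distance of its perspective $\sigma g(u/\sigma)$ from $(u_0,\sigma_0)$ to $(u,\sigma)$ equals $\sigma$ times the Bregman distance of $g$ from $u_0/\sigma_0$ to $u/\sigma$. We apply this with $u=(c,1)$. Given $\zeta=(c,\sigma)$ and $\zeta'=(c',\sigma')$, set for every class
$$
d=\frac c\sigma-\frac{c'}{\sigma'},\qquad b=\frac1\sigma-\frac1{\sigma'},\qquad\Delta=2\beta^2V_{c'/\sigma'}(c/\sigma)+\beta^2m_{t-1}^2b^2.
$$
Then, with the sums taken over the classes,
$$
D(\zeta,\zeta')=\sum\frac\sigma2\left(\|Z^Td+b\xi_{t-1}\|_2^2+\Delta\right),\qquad
\widehat D(\zeta,\zeta')=\sum\frac\sigma2\left(\|\widehat Z^Td\|_2^2+\Delta\right).
$$
Lemma \ref{lem:setup}(ii) gives $\Delta\geq\eta^2\|d\|^2+\beta^2m_{t-1}^2b^2$. By (\ref{sketch}) and (\ref{xi}), the two Euclidean norms above differ by at most $\eta\|d\|+3\beta m_{t-1}|b|\leq\sqrt{10\Delta}$. Since $(A+\sqrt{10\Delta})^2+\Delta\leq12(A^2+\Delta)$ for all real $A$, we conclude that
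\begin{equation}\label{relative}
\widehat D/12\leq D\leq12\widehat D.
\end{equation}
On $\cD_t$ we have $2\beta/M\leq\sigma\leq5$, so the formula for $D$ also shows that $\widehat D\leq12D\leq O(1)M^3/\beta^2$ on $\cD_t\times\cD_t$.

The rest is the standard argument of \cite{LFN}. Let $\zeta_*$ solve (\ref{aux}). The optimality condition in (\ref{inner}) gives
\begin{multline*}
\langle\nabla\phi_t(\zeta^l),\zeta^{l+1}-\zeta_*\rangle+h_t(\zeta^{l+1})-h_t(\zeta_*)\\
\leq12\left[\widehat D(\zeta_*,\zeta^l)-\widehat D(\zeta_*,\zeta^{l+1})-\widehat D(\zeta^{l+1},\zeta^l)\right].
\end{multline*}
Adding $D(\zeta^{l+1},\zeta^l)-D(\zeta_*,\zeta^l)$ to both sides and using (\ref{relative}), we get
$$
0\leq\Phi_t(\zeta^{l+1})-\Phi_t(\zeta_*)\leq12\left[\tfrac{143}{144}\widehat D(\zeta_*,\zeta^l)-\widehat D(\zeta_*,\zeta^{l+1})\right].
$$
Thus $\Phi_t(\zeta^J)-\Phi_t(\zeta_*)\leq O(1)(143/144)^JM^3/\beta^2$, which is at most $\delta$ when $C_2$ is large enough. By 1$^0$,
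\begin{equation}\label{delta}
\Phi_t(c_t,\sigma_t)\leq\min_{\cD_t}\Phi_t+\delta.
\end{equation}

\paragraph{3$^0$. The dual inequality.} Fix $c\in\cC$, and write $w=w(c)$ and $\ell_t=\ln(m_t/m_{t-1})$ for every class. We claim that
\begin{equation}\label{dual}
F(x_t,c_t)-F(x_t,c)\leq\frac\varepsilon2+\sum_i\left[\langle a^i_t-a^i_{t-1},c^i-c^i_t\rangle+6\beta\ell^i_tw^i-3\beta\ell^i_tw^i_t\right].
\end{equation}
Call a class \emph{overloaded} if $w_t\geq\frac32m_{t-1}$. Let $\bar c=c_t+\theta(c-c_t)$. Set $\bar\sigma=\sigma_t+\beta\theta w$ for the overloaded classes, and $\bar\sigma=\sigma_t$ for the others. Then $(\bar c,\bar\sigma)\in\cD_t$. Indeed, $\bar\sigma\leq5$ and $w(\bar c)\leq w_t+\theta w$, and the latter quantity is at most $2m_{t-1}$ unless the class is overloaded.

The function $\phi_t$ decreases in $\sigma$, and $(1+\kappa_{t-1})/2\leq9/8\leq3\ell_t$ for an overloaded class. Hence
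\begin{equation}\label{move1}
\Phi_t(\bar c,\bar\sigma)\leq\Phi_t(\bar c,\sigma_t)+3\beta\theta\sum_i\ell^i_tw^i.
\end{equation}
Now we expand in $c$. At $c_t$, the gradient of $Q_t/(2\sigma_t)$ is $Zx_t+a_t$. The integral term of $h_t$, as a function of the weight, has derivative $3\beta\ell_t$ at $w_t$, and this derivative is $3\beta M$-Lipschitz. By Lemma \ref{lem:setup}(i,ii), the total remainder for one class is at most
$$
\frac{\theta^2/2+5\beta^2\theta^p}{\sigma_t}+\frac{3\beta M\theta^2}2\leq\frac{5M\theta^p}\beta.
$$
The sum of the remainders is therefore at most $5M^2\theta^p/\beta\leq\theta\varepsilon/4$. Using the convexity of $\psi$, we obtain
\begin{multline*}
\theta^{-1}\left[\Phi_t(\bar c,\sigma_t)-\Phi_t(c_t,\sigma_t)\right]\leq F(x_t,c)-F(x_t,c_t)+\frac\varepsilon4\\
+\sum_i\left[\langle a^i_t-a^i_{t-1},c^i-c^i_t\rangle+3\beta\ell^i_t(w^i-w^i_t)\right].
\end{multline*}
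Together with (\ref{delta}) and (\ref{move1}), this gives (\ref{dual}).

\paragraph{4$^0$. The primal inequality.} Fix $x\in X$ and consider one class. Put $x_0=0$ and $\pi_0=\rho_0=\tau_0=0$. By (\ref{update}),
$$
Z^Tc_t=(\sigma_t-\beta\pi_t)x_t+\beta(\pi_tx_t-\pi_{t-1}x_{t-1}).
$$
Since $\pi_{t-1}\leq\pi_t$, we have $2\pi_{t-1}\langle x_{t-1},x_t\rangle\leq\pi_{t-1}\|x_{t-1}\|_2^2+\pi_t\|x_t\|_2^2$. Therefore
$$
\sum_t\langle\pi_tx_t-\pi_{t-1}x_{t-1},x-x_t\rangle\leq\pi_T\langle x_T,x\rangle-\frac{\pi_T}2\|x_T\|_2^2\leq\frac{\pi_T}2\leq m_T.
$$
Next, $\langle x_t,x-x_t\rangle\leq\frac12(1-\|x_t\|_2^2)$, so by the equality case of (\ref{queue})
$$
(\sigma_t-\beta\pi_t)\langle x_t,x-x_t\rangle\leq\frac{\sigma_t}2(\rho_t^2-\rho_{t-1}^2)+\frac{\sigma_t}2(\tau_t^2-\tau_{t-1}^2)+\frac{\beta\pi_t}2(\kappa_{t-1}-\kappa_t).
$$
We bound the three terms on the right.
\begin{itemize}
\item We have $\langle a_t,c_t\rangle=\sigma_t\rho_t^2$. The conjugate norm of $a_{t-1}$ is $\beta\rho_{t-1}$, so $\langle a_{t-1},c_t\rangle\leq\sigma_t\rho_{t-1}\rho_t$. Hence the first term is at most $\sigma_t\rho_t(\rho_t-\rho_{t-1})\leq\langle a_t-a_{t-1},c_t\rangle$.
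\item The second term is at most $\sigma_t\tau_t(\tau_t-\tau_{t-1})=\beta m_{t-1}(\tau_t-\tau_{t-1})$. Since $m_t$ is nondecreasing and $0\leq\tau_t\leq1/2$, summation by parts bounds the sum over $t$ by $\beta m_T/2$.
\item Since $\pi_t$ is nondecreasing and $0\leq\kappa_t\leq5/4$, summation by parts bounds the sum of the third terms by $\frac58\beta\pi_T\leq\frac54\beta m_T$.
\end{itemize}
Altogether,
\begin{equation}\label{primal}
\sum_t\langle Z^Tc_t,x-x_t\rangle\leq\frac{11}4\beta m_T+\sum_t\langle a_t-a_{t-1},c_t\rangle.
\end{equation}

\paragraph{5$^0$. Summation.} For every class, $\sum_t\ell_t\leq\ln M$. If $\ell_t>0$, then $w_t=m_t$; hence $\ell_tw_t\geq m_t-m_{t-1}$ for all $t$, and
$$
\sum_t\ell_tw_t\geq m_T-1/M.
$$
Thus the price paid by the iterates in (\ref{dual}) covers the term with $m_T$ in (\ref{primal}). Further,
$$
\sum_t\langle a_t-a_{t-1},c\rangle=\langle a_T,c\rangle\leq\beta\|c\|\leq\beta(w+1/M).
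$$
Summing (\ref{dual}) over $t$ and (\ref{primal}) over the classes, we get
\begin{align*}
\sum_t[F(x,c_t)-F(x_t,c)]&\leq\frac{T\varepsilon}2+\beta\sum_i\Big[w^i+\frac4M+6w^i\ln M\Big]\\
&\leq\frac{T\varepsilon}2+\beta(6+12\ln M)\leq\frac{T\varepsilon}2+21\beta\ln M\leq T\varepsilon.
\end{align*}
As $F$ is affine in $x$ and convex in $c$, it follows that $F(x,\widehat c)-F(\widehat x,c)\leq\varepsilon$ for all $x\in X$ and $c\in\cC$. This is the required bound on the duality gap.

\paragraph{6$^0$. The number of steps.} We have $\beta/\varepsilon=1/(M\beta^2)=\Lambda$. So the sketch costs $O(1)(1+r^2\Lambda)$ steps, and $T\leq1+42\Lambda\ln M$. To evaluate $\nabla\phi_t(c,\sigma)$ we need the vectors $Z^Tc^i$, which take one product with $B^*$, and then the vectors $Z(Z^Tc^i+\xi^i_{t-1})$, which take two products with $B$ by (\ref{block}). Hence a phase costs $O(1)J$ steps. Since $r\leq O(1)\ln M$, the bound follows. \qed

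\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}
We identify a classifier with the $n\times M$ matrix whose columns are the $x^i$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. Let $E=[e_1,\dots,e_M]$ and $\lambda=\sqrt{K/n}$. We have $2H=H_{\rm I}+H_{\rm II}$, where $H_{\rm I}$ and $H_{\rm II}$ are the average losses on the two halves of the sample.

\paragraph{1$^0$. Gaussian estimates.} With probability at least $1-2\exp(-s^2/2)$, all singular values of a $d\times d'$ standard Gaussian matrix, $d\geq d'$, are within $\sqrt{d'}+s$ of $\sqrt d$ \cite[Theorem II.13]{DS}. In particular, the features of our instance have norm at most 1 with probability at least $1-2\exp(-n/2)>0.99$.

Let $G$ be an $n\times M$ standard Gaussian matrix, and let $G_1$ consist of its first $K$ rows. By rotation invariance, the singular values of $P_\cN E$ have the same distribution as those of $G_1(G^TG)^{-1/2}$. Take $s=3\sqrt M$, so that $\sqrt M+s=0.4\sqrt K$. With probability at least $1-4\exp(-9M/2)$,
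\begin{equation}\label{ev1}
\hbox{all singular values of $P_\cN E$ lie in }[3\lambda/7,\ 7\lambda/3].
\end{equation}
Let $W^+$ be the pseudoinverse of $W$. The mean of the inverse Wishart matrix $(WW^T)^{-1}$ is $I/(K-1)$. By rotation invariance, $\bE\|(W^+)^TE\|_F^2=\frac Mn\cdot\frac{n-K}{K-1}\leq\frac1{99}$. So with probability at least $98/99$,
\begin{equation}\label{ev2}
\|(W^+)^TE\|_F\leq1.
\end{equation}
In 2$^0$ and 3$^0$ we assume (\ref{ev1}) and (\ref{ev2}).

\paragraph{2$^0$. A good classifier.} Let $\varrho=3\lambda R/7$. By (\ref{scale}), $\gamma\varrho=\frac{300}{49}\cdot\frac{M-1}M\epsilon$, so that $4\epsilon<\gamma\varrho\leq1$. Set
$$
x_\circ=\varrho\,P_\cN E\,(E^TP_\cN E)^{-1}.
$$
By (\ref{ev1}), the spectral norm of $x_\circ$ is at most $R$, whence $x_\circ\in X$. Since $Wx_\circ=0$ and $E^Tx_\circ=\varrho I$, we have $H_{\rm I}(x_\circ)=1$ and $H_{\rm II}(x_\circ)=1-\gamma\varrho$. Thus
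\begin{equation}\label{good}
2H(x_\circ)=2-\gamma\varrho.
\end{equation}

\paragraph{3$^0$. A lower bound on the loss.} Let $x$ be any $n\times M$ matrix with $\sum_ix^i=0$. For $s\in S$, let $u=x^TW^Ts/(3n)$ be the vector of scores of the feature $W^Ts/(3n)$, and let $u_{(1)}\geq u_{(2)}$ be its two largest entries. The entries of $u$ sum to zero, so $u_{(1)}\geq0$ and $u_{(2)}\geq-u_{(1)}/(M-1)$. The loss on this feature, averaged over the $M$ labels, is at least
$$
\frac1M\sum_l\Big[1+\max_{i\neq l}u_i-u_l\Big]=1+\frac{(M-1)u_{(1)}+u_{(2)}}M\geq1+\frac{M-2}{M-1}u_{(1)}\geq1+\frac{u_{(1)}}2.
$$
The average of the last expression over $\pm s$ is at least $1+\|u\|_\infty/4\geq1+\|u\|_2/(4\sqrt M)$.

For any matrix $A$ and a uniformly random $s\in S$, 4-wise independence gives $\bE\|A^Ts\|_2^2=\|A\|_F^2$ and $\bE\|A^Ts\|_2^4\leq3\|A\|_F^4$. By H\"older's inequality, $\bE\|A^Ts\|_2\geq\|A\|_F/\sqrt3$. Since $12\sqrt3<21$, we get
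$$
H_{\rm I}(x)\geq1+\frac{\|Wx\|_F}{21n\sqrt M}=1+\frac\gamma{M-1}\|Wx\|_F.
$$
On the second half of the sample, we bound the maximum over $i\neq l$ from below by the average over $i\neq l$. This gives
$$
H_{\rm II}(x)\geq1-\frac\gamma{M-1}\langle E,x\rangle.
$$
As $I=P_\cN+W^+W$, (\ref{ev2}) implies $\langle E,x\rangle\leq\langle P_\cN E,x\rangle+\|Wx\|_F$. Therefore
\begin{equation}\label{bad}
2H(x)\geq2-\frac\gamma{M-1}\langle P_\cN E,x\rangle.
\end{equation}

\paragraph{4$^0$. The output of the method.} We may assume that, for every $W$, the method respects its budget and returns a point of $X$. Subtract from the columns of this point their mean. The resulting matrix $x$ has the same loss, and it satisfies $\sum_ix^i=0$ and $\|x\|_F\leq R\sqrt M$.

Every single product with $Z$ can be simulated by one product with $W$ or $W^T$. After the method stops, we append the $M$ queries $Wx^i$. The total number of queries is at most $n/(2\cdot10^6)+M\leq n/10^6$. By Lemma \ref{lem:kernel}, the columns of $x$ lie in a subspace $L$ with $\bE\,\Tr(P_LP_\cN)\leq M/5000$. With probability at least $0.92$,
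\begin{equation}\label{ev3}
\|P_LP_\cN\|_F^2=\Tr(P_LP_\cN)\leq M/400.
\end{equation}
Suppose that (\ref{ev1}), (\ref{ev2}) and (\ref{ev3}) all hold. Then
$$
\langle P_\cN E,x\rangle=\langle P_LP_\cN\cdot P_\cN E,x\rangle\leq\frac{\sqrt M}{20}\cdot\frac{7\lambda}3\cdot R\sqrt M=\frac{49}{180}M\varrho\leq\frac{M-1}2\varrho.
$$
By (\ref{good}) and (\ref{bad}), $H(x)-H(x_\circ)\geq\gamma\varrho/4>\epsilon$, and the method fails.

Hence the method succeeds on the random instance with probability at most $0.08+1/99+4\exp(-13.5)<0.091$. The features have norm at most 1 with probability greater than $0.99$. So for some $W$ for which they do, the probability of success is at most $0.091/0.99<0.1$. Finally, $N=2M|S|\leq64Mn^4$. \qed

\end{document}
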